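# Lower Bounds for Universal Dilation with Coherent Neighbourhood Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Pelessoni and Vicig characterised when a given partition dilates a given event in a coherent Nearly-Linear model. We ask how many partitions must be fixed in advance so that each event of a given probability, logically independent of them, is dilated by at least one. We consider coherent lower probabilities that are functions of a divisible probability $P_0$, and events with $P_0$-probability $t\le 1/2$ whose lower and upper probabilities satisfy $0<l<u$. At least $u/(u-l)$ partitions are needed, unless one of them has only cells of probability at most $(t-l)/(1-l)$. In a Vertical Barrier Model (VBM) such a partition suffices by itself, and otherwise the bound is attained up to rounding, except possibly by the Pari-Mutuel Model with $t<1/2$. For $t=1/2$, a VBM requires exactly $\lceil 1/(u-l)\rceil$ yes/no questions. A second method bounds the linear dimension spanned by the partitions. For yes/no questions whose vector of answers is symmetrically distributed, it gives the exact number $\lceil 1/(2\tau)\rceil$ in a VBM whenever $\tau=\min\{t-l,u-t\}\le 2t^2$.

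**Keywords:** Dilation · Coherent imprecise probabilities · Vertical Barrier Models · Balancing sets

## 1 Introduction

A neighbourhood model replaces a precise probability $P_0(A)$ with an interval $[\underline P(A),\overline P(A)]$. The Vertical Barrier Models (VBM) of [5] form a tractable family of such models, containing the Pari-Mutuel, $\varepsilon$-contamination and Total Variation models. They are subject to *dilation*: there may be a partition such that, whichever of its cells is observed, the updated interval for $A$ contains the initial one.

Dilation was investigated in [7,13], and for coherent Nearly-Linear models by Pelessoni and Vicig [11,12]. In a VBM, observing $B$ enlarges the interval essentially when $\underline P(A)\le P_0(A|B^c)\le\overline P(A)$. In particular, stochastic independence under $P_0$, together with logical independence, implies dilation [11, Props. 7, 10]. This supplies a dilating partition tailored to the event $A$.

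In this paper we determine how far these results can be made uniform in $A$. We fix a list of partitions, called a *menu*, and require that each event with $P_0(A)=t$, logically independent of the partitions, be dilated by one of them. We assume that $P_0$ is divisible, that $t\le1/2$, and that the interval $[l,u]$ of these events satisfies $0<l<u$.

After the preliminaries of Sect. 2, we show in Sect. 3 that the criterion of [11] is necessary for dilation in every coherent model that is a function of $P_0$. Thus no such model dilates more easily than a VBM with the same interval. In Sect. 4 we prove that a menu either contains a partition with very small cells or has at least $u/(u-l)$ members. VBMs attain this bound up to rounding, with the possible exception of the Pari-Mutuel Model for $t<1/2$. For yes/no questions and $t=1/2$, the least number in a VBM is $\lceil1/(u-l)\rceil$. In Sect. 5 we bound the dimension spanned by a menu. This also solves the problem for symmetric menus of yes/no questions in a VBM, as long as $\min\{t-l,u-t\}\le2t^2$. Section 6 concludes the paper.

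The closest earlier results are combinatorial. Once the criterion is available, the case $t=1/2$ becomes a continuous form of Galvin's problem on balancing sets. The standard construction there is due to Knuth [9], and lower bounds were proved in [2,3,6,8]. We use the polynomial argument of Hrubeš et al. [8], and claim no combinatorial novelty for the counting bounds at $t=1/2$. For yes/no questions, that bound could also be derived from Ball's plank theorem [4].

For $t<1/2$ a further reduction is needed, because the relevant polynomial may vanish at the origin. For fair yes/no questions the problem is then a continuous form of that of one-bit somewhere extractors. The lower bound of [1] has order $t\log(1/t)/\tau$ in our notation, where $\tau=\min\{t-l,u-t\}$. For symmetric menus and $\tau\le 2t^2$, Sect. 5 replaces it with the exact value $\lceil1/(2\tau)\rceil$, by means of Lewis' change of density [10].

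## 2 Preliminaries

Events belong to $\mathcal A(\mathbb P)$, the powerset of a partition $\mathbb P$. Throughout, $P_0$ is a finitely additive probability on $\mathcal A(\mathbb P)$ which is *divisible*: for every event $D$ and every $s\in[0,P_0(D)]$ there is $F\Rightarrow D$ with $P_0(F)=s$. Any finitely additive extension of Lebesgue measure to the powerset of $[0,1]$ is an example. Expectation under $P_0$ is written $\mathbb E_0$.

A coherent lower probability $\underline P$ is the lower envelope of the set $\mathcal M$ of probabilities dominating it. Its conjugate is $\overline P(A)=1-\underline P(A^c)$. Their natural extensions to conditional events, $\underline E$ and $\overline E$, are conjugate too. When $\underline P(B)>0$, we have [14, Sec. 6.4]

$$\underline E(A|B)=\min_{P\in\mathcal M}\frac{P(A\wedge B)}{P(B)}.\tag{1}$$

### 2.1 Neighbourhood Models

**Definition 1.** *A* neighbourhood model *is a coherent lower probability $\underline P$ on $\mathcal A(\mathbb P)$ such that $\underline P(A)$ depends only on $P_0(A)$ whenever $0<P_0(A)<1$.*

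We do not require 2-monotonicity. A VBM [5] is the neighbourhood model given, for $A\ne\emptyset,\Omega$, by

$$\underline P(A)=\max\{bP_0(A)+a,0\},\qquad \overline P(A)=\min\{bP_0(A)+c,1\},$$

where $b>0$, $a\le0$, $0\le a+b\le1$ and $c=1-a-b$. The choices $a=0$, $c=0$ and $b=1$ give, respectively, the $\varepsilon$-contamination model, the Pari-Mutuel Model (PMM) and the Total Variation Model (TVM).

**Proposition 1** ([11, Props. 3–5]). *In a VBM, let $B\not\Rightarrow A$. If $\underline P(B)=0$, then $\underline E(A|B)=0$. Otherwise $bP_0(B)+1-b>0$ and*

$$\underline E(A|B)=\max\left\{\frac{bP_0(A\wedge B)+a}{bP_0(B)+1-b},\,0\right\}.\tag{2}$$

### 2.2 Dilation and Menus

The partitions on which we condition are finite and have at least two cells, all of positive $P_0$-probability. A partition with two cells is a *yes/no question*. A partition $\mathcal B$ *dilates* $A$ if

$$\underline E(A|B)\le\underline P(A)\le\overline P(A)\le\overline E(A|B)\tag{3}$$

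for every $B\in\mathcal B$. The event $A$ is *logically independent* of $\mathcal B$ if every cell is compatible with both $A$ and $A^c$. In a VBM this is necessary for dilation, unless $\overline P(A)=0$ or $\underline P(A)=1$ [11, Prop. 8].

**Definition 2.** *A* menu *is a finite set of partitions, and its* size *is their number. It is $t$-*universal *if every event $A$ with $P_0(A)=t$, logically independent of all its partitions, is dilated by at least one of them. It is* universal *if this holds for all $t\in[0,1]$.*

By conjugacy, $t$-universality and $(1-t)$-universality are equivalent. Since the natural extension gives the widest coherent conditional intervals, our lower bounds hold for any other coherent extension as well. They also hold for strict dilation.

## 3 A Dilation Criterion for Neighbourhood Models

We shall use the following consequence of divisibility. Given a probability $P$, an event $D$ and a rational $s=j/n\in[0,1]$, there is $F\Rightarrow D$ such that

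$$P_0(F)=sP_0(D),\qquad P(F)\le sP(D).\tag{4}$$

To see this, split $D$ into $n$ parts of equal $P_0$-probability and keep the $j$ parts with the smallest $P$-probabilities.

**Proposition 2.** *Let $0<P_0(B)<1$, and consider the condition*

$$\underline P(A)\le P_0(A|B^c)\le\overline P(A).\tag{5}$$

*(a) In any neighbourhood model, if $0<P_0(A)<1$, then (3) implies (5).*

*(b) In a VBM, if $A\wedge B\neq\emptyset$ and $A^c\wedge B\ne\emptyset$, then (5) implies (3).*

*Proof.* By conjugacy, it suffices to relate the left inequalities of (3) and (5). Put $t=P_0(A)$ and $l=\underline P(A)$.

(a) Suppose that $P_0(A|B^c)<l$. Choose a rational $s$ strictly between these two numbers. Then $t'=P_0(A\wedge B)+sP_0(B^c)>t$, so there is a rational $\theta\in\,]0,1[$ with $\theta t'\ge t$.

Let $P\in\mathcal M$. Apply (4) to $B^c$ and $s$, obtaining an event $C$. Apply it again to $(A\wedge B)\vee C$ and $\theta$, obtaining $F$ with

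$$P_0(F)=\theta t'\ge t,\qquad P(F)\le\theta\big(P(A\wedge B)+sP(B^c)\big).$$

The event $F$ contains an event of $P_0$-probability $t$, hence $P(F)\ge l$. Therefore

$$P(A\wedge B)\ge \frac l\theta-sP(B^c)\ge\frac l\theta P(B).$$

The first inequality also gives $P(B)\ge l-s$ for all $P\in\mathcal M$, so $\underline P(B)>0$. By (1), $\underline E(A|B)\ge l/\theta>l$, and (3) fails.

(b) This is essentially contained in [11, Prop. 7]. If $\underline P(B)=0$, then $\underline E(A|B)=0$. Otherwise, use (2) and

$$bP_0(A\wedge B)+a\le l-bP_0(A\wedge B^c)\le l-blP_0(B^c)=l\,(bP_0(B)+1-b).\qquad\square$$

From now on, except in Proposition 7, we fix a neighbourhood model and a number $t$. We write $l$ and $u$ for the lower and upper probability of the events with $P_0(A)=t$, and assume

$$0<t\le\tfrac12,\qquad 0<l<u.\tag{6}$$

Since $A^c$ contains an event of $P_0$-probability $t$, we have $1-u\ge l$, hence $u<1$. Applying (4) to $\Omega$, with $P\in\mathcal M$ and rational $s\downarrow t$, gives $l\le t$. The same argument for $1-t$ gives $t\le u$. Define

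$$\eta=u-l,\qquad \tau=\min\{t-l,u-t\},\qquad p^*=\frac{t-l}{1-l}<t.$$

For $t=1/2$ we have $l+u=1$, so that $u=(1+\eta)/2$, $\tau=\eta/2$ and $p^*=\eta/(1+\eta)$.

Given a menu, let $\mathcal K$ be the set of its *constituents*, that is, the atoms of positive probability of the finite algebra generated by its cells. All our lower bounds use the next lemma.

**Lemma 1.** *Let $Y:\mathcal K\to[0,1]$ satisfy $\mathbb E_0Y=t$. If every partition of the menu has a cell $B$ with $\mathbb E_0(Y|B^c)\notin[l,u]$, then the menu is not $t$-universal.*

*Proof.* Replacing $Y$ with $(1-\theta)Y+\theta t$, for small $\theta>0$, preserves the hypotheses and ensures $0<Y<1$. In each $K\in\mathcal K$ choose an event of probability $Y(K)P_0(K)$, and let $A$ be their union. Then $P_0(A)=t$, and $0<P_0(A|B)<1$ for every cell $B$. So $A$ is logically independent of all the partitions. By Proposition 2(a), none of them dilates it. □

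## 4 The Size of Universal Menus

For a fixed $B$, condition (5) confines $P_0(A\wedge B^c)$ to a short interval. We first show that several such intervals can be avoided simultaneously. The starting point is a form of the degree bound used in [8], whose short proof we include.

**Lemma 2.** *Let $q$ be a prime, and let $Q\in\mathbb F_q[z_1,\dots,z_{2q-1}]$ have degree less than $q$, with $Q(0)\ne0$. Then $Q(z)\ne0$ for some $z\in\{0,1\}^{2q-1}$ with exactly $q$ ones.*

*Proof.* Summing a monomial with $d$ distinct variables over all such $z$ gives

$$\binom{2q-1-d}{q-1}=\frac{(q+1-d)\cdots(2q-1-d)}{(q-1)!}.$$

Modulo $q$, this is $1$ if $d=0$, and $0$ if $1\le d<q$. Thus the values $Q(z)$ add up to $Q(0)\ne0$. □

We write $|J|$ for the length of an interval $J$.

**Lemma 3.** *Let $D,C_1,\dots,C_m$ be events and let $0<2s\le P_0(D)$. Let $J_1,\dots,J_m$ be compact intervals, containing neither $0$ nor $s$, with $\sum_i|J_i|<s$. Then there is $A\Rightarrow D$ with $P_0(A)=s$ and $P_0(A\wedge C_i)\notin J_i$ for all $i$.*

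*Proof.* We may assume $P_0(D)=2s$. After discarding the intervals disjoint from $[0,s]$, we may also assume $J_i\subset\,]0,s[$.

Let $N$ be the number of atoms generated by the $C_i$, and let $q$ be a large prime. From the part of $D$ in each atom, cut as many pieces of probability $s/q$ as possible. What remains of $D$ has probability less than $Ns/q$, and this probability is a multiple of $s/q$. Cut it into pieces of the same probability. We obtain $2q$ disjoint pieces, all but at most $N$ of which lie in a single atom. Keep $2q-1$ of them, and let $S_i$ index those implying $C_i$.

Let $R_i$ be the set of integers at distance at most $N$ from $(q/s)J_i$. For $q$ large enough, $R_i\subset\{1,\dots,q-1\}$ and

$$\sum_i\#R_i\le\frac qs\sum_i|J_i|+m(2N+1)<q.$$

Lemma 2 therefore applies to

$$Q(z)=\prod_i\prod_{r\in R_i}\Big(\sum_{j\in S_i}z_j-r\Big).$$

It selects $q$ pieces such that $\sum_{j\in S_i}z_j\notin R_i$ for all $i$. Their union $A$ has probability $s$. Moreover, $(q/s)P_0(A\wedge C_i)$ differs from $\sum_{j\in S_i}z_j$ by at most $N$. Hence $P_0(A\wedge C_i)\notin J_i$. □

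When $t<1/2$, the intervals arising from (5) may contain the endpoint $t$, which Lemma 3 excludes. The next result removes this restriction without any loss in the bound.

**Proposition 3.** *Let $C_1,\dots,C_m$ be events, and let $J_i=[x_i,y_i]\subset[0,t]$ satisfy*

$$y_i<P_0(C_i),\qquad t-x_i<P_0(C_i^c)\qquad(i=1,\dots,m).\tag{7}$$

*If $\sum_i|J_i|<t$, there is an event $A$ with $P_0(A)=t$ and $P_0(A\wedge C_i)\notin J_i$ for all $i$.*

*Proof.* Choose $\xi>0$ smaller than the gap in each inequality of (7), and such that $\sum_i(|J_i|+\xi)<t$. Consider the pairs formed by an event $G$ and a set of indices $H$ for which

(i) each $i\in H$ satisfies $P_0(G\wedge C_i)>y_i$ or $P_0(G\wedge C_i^c)>t-x_i$;

(ii) $P_0(G)\le\sum_{i\in H}(|J_i|+\xi)$.

The pair $(\emptyset,\emptyset)$ qualifies. Take a pair with $H$ maximal. Put $s=t-P_0(G)$, and $J_i'=J_i-P_0(G\wedge C_i)$ for $i\notin H$. We claim that $J'_i$ contains neither $0$ nor $s$.

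If $0\in J_i'$, then $P_0(G\wedge C_i)\in[x_i,y_i]$. By (7), we can add to $G$ a part of $C_i$ that raises this probability to $y_i+\xi$.

If $s\in J_i'$, then $P_0(G\wedge C_i^c)\in[t-y_i,t-x_i]$. We can add to $G$ a part of $C_i^c$ that raises this probability to $t-x_i+\xi$.

In both cases $P_0(G)$ increases by at most $|J_i|+\xi$, and $i$ can be added to $H$. This contradicts maximality and proves the claim.

By (ii), $\sum_{i\notin H}|J_i'|<s$. Since $t\le1/2$, also $2s\le P_0(G^c)$. Lemma 3 gives $A'\Rightarrow G^c$, of probability $s$, with $P_0(A'\wedge C_i)\notin J_i'$ for $i\notin H$. Then $A=G\vee A'$ has probability $t$ and satisfies the conclusion for $i\notin H$. For $i\in H$ it does so by (i). □

Call a partition *fine* if all its cells have probability at most $p^*$, and *coarse* otherwise. We can now prove the main lower bound.

**Proposition 4.** *In a neighbourhood model satisfying (6), let a $t$-universal menu consist of $m$ coarse partitions, whose largest cells have probabilities $p_1,\dots,p_m$. Then*

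$$\sum_{i=1}^m\min\Big\{1-p_i,\frac tu\Big\}\ge\frac t\eta.\tag{8}$$

*In particular $m\ge u/\eta$, with strict inequality if $t=1/2$.*

*Proof.* Let $C_i$ be the negation of a largest cell of the $i$-th partition. Put $r_i=1-p_i$ and

$$J_i=[\,r_il,\ \min\{r_iu,t\}\,].$$

For an event of probability $t$, the conditions $P_0(A|C_i)\in[l,u]$ and $P_0(A\wedge C_i)\in J_i$ are equivalent. The first inequality in (7) holds because $u<1$. The second reads $t-(1-p_i)l<p_i$, that is, $p_i>p^*$.

If $r_i\le t/u$, then $|J_i|=r_i\eta$. Otherwise $|J_i|=t-r_il\le t\eta/u$. Were (8) false, we would thus have $\sum_i|J_i|<t$. Take $A$ from Proposition 3. Lemma 1, applied to $Y(K)=P_0(A|K)$, then contradicts $t$-universality.

Each term in (8) is at most $t/u$, so $m\ge u/\eta$. For $t=1/2$ each term is strictly smaller, since $1-p_i<1-p^*=t/u$. □

In a VBM there is consequently a gap: a $t$-universal menu either contains a partition that suffices alone, or has at least $u/\eta$ members. The next proposition shows this, and that the bound is attained.

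**Proposition 5.** *Consider a VBM satisfying (6).*

*(a) Every fine partition forms a $t$-universal menu by itself.*

*(b) If $t<1/2$ and $c>0$, the least size of a $t$-universal menu of coarse partitions is $\lceil u/\eta\rceil$.*

*(c) If $t=1/2$, this least size is $\lfloor u/\eta\rfloor+1$.*

*Proof.* Here $\eta=c-a>0$ and

$$t-l=ct-a(1-t)>0,\qquad u-t=c(1-t)-at>0.\tag{9}$$

Thus $p^*>0$. Putting $p^\circ=1-t/u$, we obtain

$$p^\circ-p^*=\frac{u-t-t\eta}{u(1-l)}=\frac{c(1-2t)}{u(1-l)}\ge0.\tag{10}$$

(a) If $P_0(A)=t$ and $P_0(B)=p\le p^*$, then by (10)

$$l\le\frac{t-p}{1-p}\le P_0(A|B^c)\le\frac t{1-p}\le u.$$

So (5) holds for every such cell, and Proposition 2(b) applies.

The lower bounds in (b) and (c) are those of Proposition 4. For the upper bounds it suffices to find events $B_1,\dots,B_m$, with probabilities in $]p^*,1[$, such that each $A$ with $P_0(A)=t$ satisfies (5) for some $B_i$. We then complete each $B_i$ to a partition with cells of probability at most $p^*$.

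(b) Let $m=\lceil u/\eta\rceil\ge2$ and $p=\min\{p^\circ,1/m\}$. By (10), $p^\circ>p^*$. Further,

$$p^*=t-(1-p^*)l\le t-(1-p^\circ)l=t\eta/u,$$

so $mp^*<t+p^*<1$. Hence $p>p^*$.

Take disjoint events $B_1,\dots,B_m$ of probability $p$. Given $A$, some $i$ satisfies $P_0(A\wedge B_i)\le t/m$, and then

$$\frac{t(1-1/m)}{1-p}\le P_0(A|B_i^c)\le\frac t{1-p}\le u.$$

The left-hand side equals $t\ge l$ if $p=1/m$. It equals $u(1-1/m)\ge l$ if $p=p^\circ$.

(c) Let $m=\lfloor u/\eta\rfloor+1$. Since $u/\eta=1/(2p^*)$ and $p^*<1/2$, we have $1/2<mp^*<1$. Put $p=p^*+\xi$, with $\xi>0$ small. For a cell $B$ of probability $p$, condition (5) becomes

$$P_0(A\wedge B)\in J=[\,\xi u,\ p-\xi u\,].$$

Let $\sigma=p-2\xi u$ and $L=(m-1)\sigma+p$. As $\xi\to0$, $L$ tends to $mp^*$. We can therefore fix $\xi$ so that $\sigma>0$ and $1/2+m\xi u<L<1$.

By divisibility, there are events $B_1,\dots,B_m$ with the same joint probabilities as the intervals $[(i-1)\sigma,(i-1)\sigma+p[$ have under Lebesgue measure on $[0,1]$. Consecutive numbers $P_0(A\wedge B_i)$ differ by at most $\sigma=|J|$. If none belongs to $J$, they all lie on the same side of $J$. Since $J$ is symmetric about $p/2$, replacing $A$ with $A^c$ if necessary we may assume that they all lie below it. But then

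$$P_0(A)\le 1-L+m\xi u<\tfrac12,$$

a contradiction. □

These optimal menus use partitions with many cells. For yes/no questions we use the construction of [9,2]. Split $\Omega$ into equiprobable events $D_1,\dots,D_{2m}$, and put $B_i=D_{i+1}\vee\dots\vee D_{i+m}$ for $0\le i\le m$. Since $B_m=B_0^c$, this defines $m$ questions $\{B_i,B_i^c\}$, which form the *sliding menu* of size $m$.

**Lemma 4.** *For every event $A$, some question $\{B,B^c\}$ of the sliding menu satisfies*

$$|P_0(A|B)-P_0(A)|=|P_0(A|B^c)-P_0(A)|\le\frac1{2m}.$$

*Proof.* Put $\varphi_i=P_0(A|B_i)-P_0(A)=P_0(A)-P_0(A|B_i^c)$. Then $\varphi_m=-\varphi_0$ and $|\varphi_{i+1}-\varphi_i|\le1/m$. Hence some $\varphi_i$ lies within $1/(2m)$ of zero. □

**Proposition 6.** *Assume (6) with $t=1/2$. Let $m_k$ be the least size of a $t$-universal menu whose partitions have at most $k$ cells, with $m_k=\infty$ if there is none.*

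*(a) In any neighbourhood model, $m_k\ge\dfrac{k}{2(k-1)\eta}$ for $2\le k<1+1/\eta$.*

*(b) In a VBM, $m_k\le m_2=\lceil1/\eta\rceil$ for all $k\ge2$, and $m_k=1$ for $k\ge1+1/\eta$.*

*Proof.* (a) A largest cell has probability at least $1/k>p^*$. So all the partitions are coarse, and each term in (8) is at most $1-1/k$.

(b) Since $\eta<1$, part (a) gives $m_2\ge1/\eta$. The sliding menu of size $\lceil1/\eta\rceil$ is $t$-universal by Lemma 4 and Proposition 2(b). Finally, a partition into $k\ge1+1/\eta$ equiprobable cells is fine. □

Thus, in a VBM, allowing more answers saves less than a factor of two, up to rounding, until $k$ reaches $1+1/\eta$. At that point the required size drops to one. Note also that the question selected by Lemma 4 has $P_0(A|B),P_0(A|B^c)\in[l,u]\subset\,]0,1[$. The sliding menu therefore dilates *every* event of probability $1/2$, with no proviso on logical independence.

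We next consider all values of $t$ together.

**Proposition 7.** *(a) In a TVM with $-1/2<a<0$, the least size of a universal menu of yes/no questions is $\lceil1/(2|a|)\rceil$.*

*(b) A VBM has a universal menu iff $a<0$. In that case it has one made of yes/no questions.*

*Proof.* (a) The lower bound follows from Proposition 6, with $\eta=2|a|$. The upper bound follows from Lemma 4 and Proposition 2(b).

(b) Let $a=0$. Fix a menu, one of its constituents $K_0$, and $0<\theta<bP_0(K_0)/2$. Choose $A$ with $P_0(A|K_0)=\theta+1/2$ and $P_0(A|K)=\theta$ for the other constituents. It is logically independent of all the partitions. In each of them, the cell $B$ containing $K_0$ has $P_0(A|B^c)=\theta<bP_0(A)=\underline P(A)$. By Proposition 2(a), $A$ is not dilated.

Let now $a<0$ and $t_0=-a/b$. Take a partition $C_1,\dots,C_n$ with cells of probability at most $t_0$, so that $\underline P(C_j)=0$. Form a menu from the questions $\{C_j,C_j^c\}$ and a sliding menu of size at least $1/(2|a|t_0)$. Let $A$ be logically independent of these questions.

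If $P_0(A)\le t_0$, then $\underline P(A)=0$. Choose $j$ with $P_0(A|C_j)\le P_0(A)$. Condition (3) holds for $C_j$ by Proposition 1, and for $C_j^c$ by Proposition 2(b). The case $P_0(A)\ge1-t_0$ follows by conjugacy. In the remaining case, both differences in (9) are at least $|a|t_0$, and Lemma 4 applies. □

In particular, no finite menu is universal for the $\varepsilon$-contamination model.

## 5 The Dimension of Universal Menus

The *dimension* of a menu is that of the linear space spanned by the indicators of its cells, viewed as functions on $\mathcal K$. A menu may contain exponentially many partitions compared with its dimension, so the preceding bounds do not control the latter. We shall construct a single event that shifts all the relevant conditional probabilities by the same amount.

**Lemma 5.** *Let $V$ be a $d$-dimensional space of functions on $\mathcal K$ with no common zero. There are $K_0\in\mathcal K$ and $g:\mathcal K\to\mathbb R$ such that*

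$$\mathbb E_0(gf)=f(K_0)\quad\forall f\in V,\qquad |g|\le d,\qquad \mathbb E_0(g^2)\le d.\tag{11}$$

*Proof.* We first construct a Lewis basis [10]. Let $\|\cdot\|$ be the Euclidean norm. Among the tuples $v=(v_1,\dots,v_d)\in V^d$ with $\mathbb E_0\|v\|\le d$, choose one maximising the absolute determinant with respect to a fixed basis. It is a basis, and $w=\|v\|$ is positive, with $\mathbb E_0w=d$.

By maximality, $(\det M)^{1/d}\le\mathbb E_0\|Mv\|/d$ for all matrices $M$ near the identity, with equality at the identity. Differentiating there gives

$$\mathbb E_0(v_jv_k/w)=\delta_{jk}.\tag{12}$$

Let $K_0$ minimise $w$, so that $w(K_0)\le d$, and put $g=\langle v(K_0),v\rangle/w$. The first property in (11) follows from (12). The Cauchy–Schwarz inequality gives $|g|\le w(K_0)$. Finally, by the choice of $K_0$ and by (12),

$$\mathbb E_0(g^2)\le\frac1{w(K_0)}\,\mathbb E_0\Big(\frac{\langle v(K_0),v\rangle^2}{w}\Big)=w(K_0)\le d.\qquad\square$$

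**Proposition 8.** *In a neighbourhood model satisfying (6), the dimension $d$ of any $t$-universal menu satisfies $(d+1)\tau\ge t$.*

*Proof.* Apply Lemma 5 to the span of the cells. It contains the constants, so $\mathbb E_0g=1$. For $\lambda=\pm t/(d+1)$, the function $Y=t+\lambda(g-1)$ takes values in $[0,2t]\subset[0,1]$ and has expectation $t$.

In each partition, let $B$ be the cell containing $K_0$. By (11), $\mathbb E_0(gI_{B^c})=0$. Hence $\mathbb E_0(Y|B^c)=t-\lambda$, whatever the partition. Lemma 1 then forces $t-\lambda\in[l,u]$ for both signs of $\lambda$. □

For $t=1/2$ this gives $d\ge\lceil1/\eta\rceil-1$. In a VBM, a fine partition with $\lceil1/\eta\rceil+1$ cells is $t$-universal, so the bound is sharp within $2$. The same is true of a PMM for every $t$ satisfying (6), since there $\tau=t\eta$ and $p^*=\eta/(1+\eta)$.

The bound on $\mathbb E_0(g^2)$ has not been used yet. It lets us concentrate the construction on an event of small probability, provided the menu has a symmetry.

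**Definition 3.** *For a menu of yes/no questions $\{B_i,B_i^c\}$, $i=1,\dots,m$, put $h_i=I_{B_i}-I_{B_i^c}$. The menu is* symmetric *if $h=(h_1,\dots,h_m)$ and $-h$ have the same distribution under $P_0$.*

Sliding menus are symmetric. So are independent fair coin tosses, and the signs of centred, jointly Gaussian variables with positive variances and arbitrary correlations.

**Proposition 9.** *Assume (6).*

*(a) In any neighbourhood model, if a symmetric $t$-universal menu of size $m$ exists, then $\tau>0$ and*

$$m\ge\min\Big\{\frac1{2\tau},\ \frac{t^2}{\tau^2}\Big\}.$$

*(b) In a VBM with $\tau\le2t^2$, the least size of such a menu is $\lceil1/(2\tau)\rceil$.*

*(c) In a VBM with $\tau>2t^2$, it lies between $t^2/\tau^2$ and $\lceil2(t^2/\tau^2)\ln(1/t)\rceil$.*

*Proof.* Symmetry implies $P_0(B_i)=1/2$. Therefore, whenever $\mathbb E_0Y=t$,

$$\mathbb E_0(Y|B_i)=t+\mathbb E_0(Yh_i),\qquad \mathbb E_0(Y|B_i^c)=t-\mathbb E_0(Yh_i).\tag{13}$$

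Both numbers belong to $[l,u]$ iff $|\mathbb E_0(Yh_i)|\le\tau$.

(a) Identify the constituents with the corresponding values of $h$. Apply Lemma 5 to the span of $h_1,\dots,h_m$, whose dimension is $d\le m$. All functions in this space are odd under $h\mapsto-h$. We may thus replace $g$ with its odd part, preserving (11). Then $|g|$ is even and $\mathbb E_0|g|\le\sqrt d$.

Put $\lambda=\min\{1/(2d),\,t/\sqrt d\}$. For $\kappa\in[0,1]$, define

$$Y_\kappa=\lambda(g+|g|)+\kappa(1-2\lambda|g|).$$

Since $2\lambda|g|\le1$, this function takes values in $[0,1]$. Its expectation is $\lambda\mathbb E_0|g|\le t$ at $\kappa=0$, and $1/2$ at $\kappa=1/2$. Choose $\kappa$ so that the expectation is $t$.

The difference $Y_\kappa-\lambda g$ is even, hence

$$\mathbb E_0(Y_\kappa h_i)=\lambda h_i(K_0)=\pm\lambda\qquad(i=1,\dots,m).$$

By (13) and Lemma 1, $\lambda\le\tau$. Thus $\tau>0$, and $d\ge1/(2\tau)$ or $d\ge t^2/\tau^2$.

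(b) The minimum in (a) is now $1/(2\tau)$. The sliding menu of size $\lceil1/(2\tau)\rceil$ is $t$-universal by Lemma 4 and Proposition 2(b).

(c) The lower bound is (a). For the upper bound take $m$ independent fair questions, and use the standard level-one inequality, proved as follows. Given $A$ with $P_0(A)=t$, let $\beta=\mathbb E_0(h|A)$. Jensen's inequality gives

$$e^{\|\beta\|^2}\le\mathbb E_0\big(e^{\langle\beta,h\rangle}\,\big|\,A\big)\le\frac1t\prod_i\cosh\beta_i\le\frac1t\,e^{\|\beta\|^2/2}.$$

So $\|\beta\|^2\le2\ln(1/t)$, and some $i$ satisfies

$$|\mathbb E_0(I_Ah_i)|=t|\beta_i|\le t\sqrt{2\ln(1/t)/m}.$$

This is at most $\tau$ for the stated $m$. Conclude by (13) and Proposition 2(b). □

Applied to fair questions, Proposition 3 yields only $m\ge t/\tau$. Part (b) gains a factor $1/(2t)$ over this. In a TVM, it shows that rare events need exactly as many symmetric questions as events of probability $1/2$, down to $t=\sqrt\eta/2$. By (c), this range cannot be extended by more than a factor of order $\sqrt{\ln(1/\eta)}$.

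*Example 1.* Take the TVM with $a=-0.01$, so that $\eta=0.02$.

For $t=1/2$, one partition into $51$ equiprobable cells is $t$-universal. If at most $50$ cells are allowed, at least $26$ partitions are needed. With yes/no questions the least number is $50$, and the sliding menu of this size is universal.

For $t=0.1$ we have $[l,u]=[0.09,0.11]$. The least number of coarse partitions is now $6$, whereas the least size of a symmetric menu is still $50$.

## 6 Conclusions

When $P_0$ is divisible, the dilation criterion of [11] is necessary in every neighbourhood model. It limits how uniformly dilation can be produced. Under (6), a $t$-universal menu without a fine partition has at least $u/(u-l)$ members. VBMs attain this bound up to rounding if $t=1/2$ or $c>0$. They also attain the bound for yes/no questions at $t=1/2$, and the bound for symmetric menus when $\tau\le2t^2$.

Some cases remain open. We do not know whether Proposition 4 is sharp for the PMM when $t<1/2$. For $2<k<1+1/\eta$, we have determined $m_k$ in a VBM only within a factor of about two. Finally, we do not know whether the lower bound of Proposition 9 holds for fair questions without the symmetry assumption.
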